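# The Price of Layers in Flow-weighted Capacitated Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FLaMECaST problem, $n$ sources are connected to sinks through a limited number of capacitated layers, and an edge costs its length times its load to the power $\alpha$. We ask how much the limit on the number of layers can cost. For fixed $\alpha\in(0,1)$ and fixed dimension $d$, we determine the worst-case ratio between the optimum of height $h$ and the optimum of unlimited height, up to constants independent of $n$ and $h$. The ratio has a phase transition at $\alpha=1-1/d$. Up to this value, a constant ratio takes $\Theta(\log n)$ layers. Above it, a constant ratio takes $\log_\kappa\log n\pm O(1)$ layers, where $\kappa=1/(d(1-\alpha))$. The upper bounds hold for any number of sinks and any non-increasing capacities, because the costs of a height limit and of capacities add up rather than multiply. For $\alpha>1-1/d$, no capacities, small $\varepsilon$ and large $n$, we show that ratio $1+\varepsilon$ takes $\log_\kappa\log n+\Theta(\varepsilon^{-1-1/\alpha})$ layers.

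## 1 Introduction

A hierarchical network, such as the cabling of a solar farm, bundles its flow in several stages. Bundling saves cable, but each stage calls for another type of component. Before optimizing a layout, a planner therefore has to decide how many stages are worth having.

Bläsius, Csöre, Göttlicher, Schmidt and Yi [3] model such networks by the FLaMECaST problem. Sources are connected to sinks through at most $\lambda$ layers of freely placed Steiner vertices. Each layer has a capacity, and an edge used by $\ell$ sources costs $\ell^\alpha$ per unit of length. They prove hardness results and give algorithms for circular and convex instances, always for a given $\lambda$. They also observe that intermediate layers are useless if $\alpha=1$. We study how the optimum depends on the height $h=\lambda+1$ when $0<\alpha<1$. We call the worst-case ratio between the optimum of height $h$ and the optimum of unlimited height the *price of layers*.

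For $\alpha=0$ and without capacities, this is the trade-off between the depth and the weight of a tree. Dinitz, Elkin and Solomon [6] show that the ratio for spanning trees is $\Theta(hn^{1/h})$ if $h<\log n$, and that a constant ratio requires polynomial height. Their lower bounds already hold on a line. For buy-at-bulk costs, which include ours, the height reduction of Chakrabarty, Ene, Krishnaswamy and Panigrahi [4, Theorem 7], building on [9], gives the upper bound $O(hn^{1/h})$. This is the best earlier worst-case bound we know for our question. It never drops below order $\log n$, and it does not address capacities.

Faster decay is known for random instances with load-independent costs. Clementi et al. [5] determine the order of the optimal cost of constant height for random points in a cube. Angel, Flaxman and Wilson [1] find a threshold at height $\log_2\log n$ in complete graphs with random weights.

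Without a height limit and without capacities, our problem is a case of Gilbert's network problem [7], also known as branched transport. There, $\alpha>1-1/d$ is the classical condition under which every compactly supported finite measure in $\mathbb R^d$ can be served at finite cost; see Xia [13]. We show that the same threshold governs the number of layers.

**Results.** Table 1 gives an overview. Throughout, $d\ge1$ and $\alpha\in(0,1)$ are fixed, logarithms are binary unless indicated, and for $n\geq 2$ we write
$$\beta=1-\alpha,\qquad q=d\beta,\qquad \kappa=\frac1q,\qquad \sigma_h=1+\kappa+\dots+\kappa^{h-1},\qquad k=1+\frac{\log n}{h}.$$

*Table 1: Worst-case bounds for $n$ sources. The entry marked $*$ assumes no capacities (or equal capacities in all layers), small $\varepsilon$, and $n\ge n_0(\varepsilon)$.*

| Setting | Price of height $h$ | Height for ratio $1+\varepsilon$, where $\varepsilon\le 1$ |
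|---|---|---|
| $\alpha<1-1/d$, i.e., $q>1$ | $\Theta\big(n^{\beta/h}/\min(h,k)\big)$ | $\Omega(\log n)$ and $O(\varepsilon^{-1/\alpha}\log n)$ |
| $\alpha=1-1/d$, i.e., $q=1$ | $\Theta\big(n^{\beta/h}/k^{1-1/h}\big)$ | $\Omega(\log n)$ and $O(\varepsilon^{-1/\alpha}\log n)$ |
| $\alpha>1-1/d$, i.e., $q<1$ | $\Theta\big(n^{\beta/\sigma_h}\big)$ | $\log_\kappa\log n+\Theta(\varepsilon^{-1-1/\alpha})$ $*$ |

The middle column (Theorem 12) is tight for all $n$ and $h$ simultaneously. For example, with one intermediate layer in the plane, the price has order $n^{(1-\alpha)/2}$ for $\alpha<\frac12$, order $n^{1/4}/\sqrt{\log n}$ for $\alpha=\frac12$, and order $n^{2(1-\alpha)^2/(3-2\alpha)}$ for $\alpha>\frac12$.

Capacities are an obstacle, since the natural shallow layouts ignore them. We overcome this with a general combination theorem (Theorem 4). Two one-sink layouts that respect two different capacity sequences can be merged into one that respects both, at a constant times their total cost. A height limit is just a capacity of $1$ in some layer.

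The last column (Theorems 14 and 17) concerns nearly optimal layouts. In its last entry, the dependence on $n$ and the dependence on $\varepsilon$ separate additively.

## 2 Preliminaries

We use the terminology of [3], in $\mathbb R^d$. A *layout* is a rooted forest with vertices placed in $\mathbb R^d$, whose leaves are the sources and whose roots are sinks. Positions may coincide. Edges point towards the roots. The *layer* of a vertex is the number of edges on its path to the root, and the *height* is the largest layer. The *load* $\ell(v)$ is the number of sources in the subtree of $v$. An edge inherits the layer and the load of its child endpoint. The cost of a layout is $\sum_e\operatorname{len}(e)\ell(e)^\alpha$. All hidden constants depend only on $d$ and $\alpha$.

**Problem Definition.** An instance $I$ consists of sources, sinks, and capacities $c_0\ge c_1\ge\dots\ge1$ in $\mathbb N\cup\{\infty\}$. A layout is *valid* if all loads in layer $i$ are at most $c_i$. Let $\operatorname{opt}_h(I)$ be the minimum cost of a valid layout of height at most $h$. This is the FLaMECaST optimum with $h-1$ intermediate layers. Let $\operatorname{opt}(I)=\min_h\operatorname{opt}_h(I)$. The minima exist, since Steiner vertices with one child can be bypassed.

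The *price of layers* $\rho(n,h)$ is the supremum of $\operatorname{opt}_h(I)/\operatorname{opt}(I)$ over feasible instances with at most $n$ sources and positive optimum. An instance is *free* if it has one sink and infinite capacities. Restricting the supremum to free instances defines $\rho^\circ(n,h)$. The bound $\rho^\circ$ also covers instances with many sinks and $c_0=c_1=\cdots$, as we can treat each tree of an optimal layout separately.

Let $H(n,\varepsilon)$ be the least $h$ with $\rho(n,h)\le1+\varepsilon$. Define $H^\circ(n,\varepsilon)$ in the same way from $\rho^\circ$.

**Concavity and Shares.** Besides the subadditivity of $x^\alpha$, we use the inequalities
$$x^\alpha\le\beta m^\alpha+\alpha xm^{-\beta}\quad(m>0),\tag{1}$$
$$x_1^\alpha+\dots+x_N^\alpha\le N^\beta(x_1+\dots+x_N)^\alpha.\tag{2}$$
The *depth* $D(v)$ is the Euclidean length of the path from $v$ to its sink. The *share* of a source $s$ is $z(s)=\sum_e\operatorname{len}(e)\ell(e)^{-\beta}$, summed over its path. This is the landscape function of [12]. The shares sum to the cost of the layout. A *scale* is a number $2^j$ with $j\in\mathbb Z$.

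## 3 Structural Properties of Layouts

We first show that a layout pays for a clustering of its sources at all scales at once. We then use these clusterings to combine layouts.

### 3.1 Clustering at All Scales

Fix a layout $L$ with one sink $t$. For a source $s$ and a scale $r\le D(s)$, let
$$y_r(s)=r\big(\lfloor D(s)/r\rfloor-1\big)\in\big(D(s)-2r,\;D(s)-r\big].$$
The *anchor* $a_r(s)$ is the last vertex of depth greater than $y_r(s)$ on the path from $s$ to $t$. It is different from $t$. For $r>D(s)$, we set $a_r(s)=t$. The definition gives three properties.

1. The path from $s$ to $a_r(s)$ is shorter than $2r$.
2. The anchor $a_{2r}(s)$ is $a_r(s)$ or one of its ancestors.
3. If $a_r(s)\ne t$, then the first $r$ units of the path of $s$ lie on edges whose layer is at least that of $a_r(s)$.

Let $m(v,r)$ be the number of sources $s$ with $a_r(s)=v$.

**Lemma 1.** *Summing over all scales, $\sum_r\sum_{v\ne t}r\,m(v,r)^\alpha=O(\operatorname{cost}(L))$.*

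*Proof.* The *class* of an edge $e$ is $\lfloor\log\ell(e)\rfloor$. A *chain* is a maximal directed path of edges of one class. At each vertex other than $t$, at most one incoming edge has the class of the outgoing edge. Thus the chains partition the edges. A chain $P$ of length $|P|$ and class $g_P$ is used by fewer than $2^{g_P+1}$ sources, and
$$\sum_P|P|2^{\alpha g_P}\le\operatorname{cost}(L).$$

Consider a pair $(s,r)$ with $r\le D(s)$. Its *window* is the part of the path of $s$ at path distance between $r/2$ and $r$ from $s$. Let $g$ be the smallest class that occupies a positive length of the window, and let $\zeta=(1-2^{-\alpha/2})/2$. Since $\sum_{i\geq0}\zeta r2^{-\alpha i/2}=r/2$, there is an $i\ge0$ such that a chain $P$ of class $g+i$ occupies at least $\zeta r2^{-\alpha i/2}$ of the window. We assign $(s,r)$ to such a pair $(P,i)$.

Fix $P$ and $r$. The anchor of an assigned source lies on the path from the bottom of $P$ to $t$, so it is determined by $y_r(s)$. This number is a multiple of $r$ in a fixed interval of length $|P|+2r$. Hence at most $|P|/r+3$ anchors occur. By subadditivity, we may split the sources counted by each $m(v,r)$ into groups and bound the groups separately.

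If $r\le|P|$, we group only by $P$. By (2), all groups for $(P,r)$ contribute at most
$$r\,(4|P|/r)^\beta\,2^{\alpha(g_P+1)}=O\big(|P|2^{\alpha g_P}(r/|P|)^\alpha\big).$$
Over all $r\le|P|$, this sums to $O(|P|2^{\alpha g_P})$.

If $r>|P|$, we group by $(P,i)$. There are at most four groups for each triple $(P,i,r)$. By (1), a group of $x$ sources contributes at most
$$r2^{\alpha g}+rx2^{-\beta g},\qquad\text{where } g=g_P-i.$$
As $r\le|P|2^{\alpha i/2}/\zeta$, the first terms sum over $r$ and $i$ to $O(|P|2^{\alpha g_P})$. For the second terms, we charge $r2^{-\beta g}$ to each pair $(s,r)$. At path distance between $r/4$ and $r/2$ from $s$, all loads are below $2^{g+1}$. This part of the path therefore contributes at least $r2^{-\beta g}/8$ to $z(s)$. These parts are disjoint for different scales, so $s$ is charged at most $8z(s)$. ∎

For a set $A$ of sources and a scale $r$, let $w_A(r)=r\sum_Q|A\cap Q|^\alpha$, where $Q$ ranges over the half-open cells of the standard grid of side $r$. For a scale $R$, the *ring* $A_R$ consists of the sources with $R<\operatorname{dist}(s,t)\le2R$.

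**Corollary 2.** *Every free instance $I$ satisfies $\sum_R\sum_{r\le R}w_{A_R}(r)=O(\operatorname{opt}(I))$.*

*Proof.* Take an optimal layout. If $s\in A_R$ and $r\le R$, then $a_r(s)\neq t$. The sources with a common anchor at scale $r$ lie in a ball of radius $2r$. This ball meets $O(1)$ cells of side $r$ and $O(1)$ rings with $R\ge r$. The claim follows from subadditivity and Lemma 1. ∎

For a uniform grid and $q=1$, this yields a logarithmic lower bound of the kind proved by Bethuel [2].

### 3.2 Combining Two Layouts

With one sink, capacities can be replaced by a linear penalty. Let $\operatorname{pen}(L)=\sum_e\operatorname{len}(e)\,\ell(e)\,c_{i(e)}^{-\beta}$, where $i(e)$ is the layer of $e$.

**Lemma 3.** *Let the capacities be finite, and let $L$ be a layout with one sink and at most $c_0$ sources. There is a valid layout of cost $O(\operatorname{cost}(L)+\operatorname{pen}(L))$.*

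*Proof.* List the sources in depth-first order. For $i\ge1$, let $b_i$ be the largest power of two not exceeding $c_i$. Cut the list into consecutive *$i$-blocks* of size $b_i$, the last one possibly smaller. The $(i+1)$-blocks refine the $i$-blocks.

Replace each vertex $v$ in layer $i\ge1$ by one copy for each $i$-block that meets its subtree. Connect this copy to the copy of its parent for the enclosing block, or to the sink if $i=1$. There are at most $2+\ell(v)/b_i$ copies, each of load at most $\min(\ell(v),b_i)$. So the result is valid, and the copies of an edge $e$ cost at most $\operatorname{len}(e)\big(2\ell(e)^\alpha+\ell(e)b_i^{-\beta}\big)$. ∎

To combine two layouts, we let each source follow, at every scale, the layout in which it has reached the smaller layer. We turn these routes into a tree using fixed and per-unit costs, as in cost-distance network design [11].

**Theorem 4.** *Let $L_1$ and $L_2$ be layouts for the same sources and the same single sink, valid for non-increasing capacities $(c_i^1)$ and $(c_i^2)$, respectively. There is a layout of cost $O(\operatorname{cost}(L_1)+\operatorname{cost}(L_2))$ that is valid for $c_i=\min(c_i^1,c_i^2)$.*

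*Proof.* We may truncate all capacities at the number of sources. Let $\Lambda=\operatorname{cost}(L_1)+\operatorname{cost}(L_2)$. We use only scales $r\ge r_0$, where $2r_0$ is smaller than every positive edge length. At scale $r_0$, both anchors of a source lie at its position.

We define an acyclic digraph on the disjoint union of the two vertex sets, with the two copies of $t$ identified. The *label* $i(v)$ of a node is its layer in its own layout, and $m(v,r)$ also refers to that layout. Let $v\ne t$ and $m(v,r)>0$. For every node $u$ with $i(u)<i(v)$ and $\operatorname{dist}(v,u)\le6r$, we add an arc from $v$ to $u$ of scale $r$ and weight
$$6r\big(m(v,r)^{-\beta}+c_{i(v)}^{-\beta}\big).$$

We first find a path to $t$ for each source $s$. Let $i_r$ be the smaller label of its two anchors at scale $r$, and let $v_r$ be an anchor with this label. By Property 2, $i_r$ is non-increasing in $r$, and we can choose $v_{2r}=v_r$ whenever $i_{2r}=i_r$. If $i_{2r}<i_r$, then Property 1 gives an arc of scale $r$ from $v_r$ to $v_{2r}$. This yields a path from $v_{r_0}$ to $t$ of weight at most
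$$\sum_{r:\,i_r>0}6r\big(m(v_r,r)^{-\beta}+c_{i_r}^{-\beta}\big).$$

Summed over all sources, the first terms give $O(\Lambda)$ by Lemma 1. For a second term, choose $j$ with $c_{i_r}=c^j_{i_r}$. By Property 3, the path of $s$ in $L_j$ has load at most $c_{i_r}$ at path distance between $r/2$ and $r$ from $s$. This part contributes at least $rc_{i_r}^{-\beta}/2$ to the share of $s$ in $L_j$. These parts are disjoint for different scales. Thus the paths of all sources have total weight $O(\Lambda)$.

Now take a shortest-path tree towards $t$. Attach each source as a new leaf to its node $v_{r_0}$, by an edge of length zero, and delete unused nodes. Call the resulting layout $L$. The layer of a node in $L$ is at most its label. Consider an edge of $L$ with load $x$ that comes from an arc of scale $r$ leaving $v$. By (1), it contributes to $\operatorname{cost}(L)+\operatorname{pen}(L)$ at most $6r\,m(v,r)^\alpha$ plus $x$ times the weight of the arc.

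The former terms sum to $O(\Lambda)$ by Lemma 1. The latter sum to the total weight of the sources' shortest paths, which is $O(\Lambda)$. Lemma 3 completes the proof. ∎

**Corollary 5.** *Let $I$ be a feasible instance with one sink, and let $I^\circ$ be the same instance without capacities. Then $\operatorname{opt}_h(I)=\Theta(\operatorname{opt}(I)+\operatorname{opt}_h(I^\circ))$. Moreover, $\rho(n,h)=\Theta(\rho^\circ(n,h))$.*

*Proof.* A layout of height at most $h$ is valid for capacities that are infinite before layer $h$ and equal to $1$ from layer $h$ on. Conversely, a layout valid for these capacities can be shortened to height $h$ at no extra cost, by replacing each vertex of layer $h$ with its only source. Theorem 4 thus gives the upper bound on $\operatorname{opt}_h(I)$. The lower bound is immediate.

For the second claim, apply the first to each tree of an optimal layout. Every source keeps its sink. ∎

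## 4 The Price of Layers

By Corollary 5, it suffices to study free instances. We first construct shallow layouts and then give matching lower bounds.

### 4.1 Upper Bounds

We use nested grids, as in [5, 13]. Let $A$ be a set of $m$ sources within distance $2R$ of the sink, for a scale $R$. For integers $y\geq0$, write $w(y)=w_A(R2^{-y})$. By subadditivity and (2),
$$Rm^\alpha\le w(0)=O(Rm^\alpha)\qquad\text{and}\qquad w(y+1)\le2^{q-1}w(y).\tag{3}$$

Choose integers $0=y_0\le y_1\le\dots\le y_{h-1}$. For $1\le i<h$, layer $i$ has one Steiner vertex at the center of each non-empty cell of side $R2^{-y_i}$. The sources form layer $h$, and parents are given by containment. This layout costs
$$O\Big(\sum_{i=1}^{h-1}2^{y_i-y_{i-1}}w(y_i)+m^\beta2^{-y_{h-1}}w(0)\Big).\tag{4}$$

**Lemma 6.** *Let $q<1$. Any $m$ sources within distance $R$ of a sink have a layout of height at most $h$ and cost $O(Rm^{\alpha+\beta/\sigma_h})$. For $m\le n$, height $h_n=\lceil\log_\kappa\log n\rceil+1$ gives cost $O(Rm^\alpha)$.*

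*Proof.* Rescale to $R=1$. Put $g=\beta\log m/\sigma_h$, $b=1/(1-q)$ and $y_i=\lfloor\kappa\sigma_ig+bi\rfloor$, where $\sigma_0=0$. Since $\sigma_i=1+\kappa\sigma_{i-1}$, we have
$$qy_i-y_{i-1}\le g-i+b+1\qquad\text{and}\qquad\beta\log m-y_{h-1}\le g+1.$$
By (3), the $i$-th summand of (4) is at most $2^{qy_i-y_{i-1}}w(0)$. Hence the cost is $O(2^gm^\alpha)$. The second claim follows from $\sigma_{h_n}\ge\log n$. ∎

**Lemma 7.** *The upper bounds in the middle column of Table 1 hold for $\rho^\circ(n,h)$.*

*Proof.* We connect sources located at the sink directly and treat each ring separately. For a ring, let $W=\sum_{y\ge0}w(y)$. By Corollary 2, it suffices to bound its cost by $W$ times the claimed ratio. For $q<1$, this follows from Lemma 6 and (3).

For $q=1$, let $p=\lceil(\beta\log n+\log k)/h\rceil$ and $y_i=ip$. By (3), $w$ is non-increasing, so $\sum_{i\geq1}w(y_i)\le W/p$. Also $m^\beta2^{-(h-1)p}\le2^p/k$. As $p=\Omega(k)$, the cost (4) is $O(2^pW/k)=O(n^{\beta/h}k^{1/h-1}W)$.

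For $q>1$, let $p=\lceil\beta\log n/h\rceil+1$ and $Z=\min(p,\lceil h/2\rceil)$. For an offset $a\in\{0,\dots,Z-1\}$, put $y_i=ip-a$ for $i\ge1$. These numbers are distinct for distinct pairs $(i,a)$. So some offset satisfies $\sum_{i\geq1}w(y_i)\le W/Z$. Furthermore,
$$m^\beta2^{-y_{h-1}}\le2^{p-h+a}\le2^{p-h/2}.$$
Thus (4) is $O(2^pW/Z)=O(n^{\beta/h}W/\min(h,k))$. ∎

### 4.2 Lower Bounds

A vertex can only be heavily loaded if it collects sources from a large region. The next lemma turns this into a one-dimensional minimization. Let $M(x)$ be the largest number of sources in a closed ball of radius $4x$ around a source.

**Lemma 8.** *Suppose that at least half of $n$ sources have distance at least $x_0>0$ from the single sink. Every layout of height at most $h$ costs at least $\alpha n/4$ times the infimum of*
$$\sum_{j=1}^{h'-1}x_{j-1}M(x_j)^{-\beta}+x_{h'-1}\tag{5}$$
*over $1\le h'\le h$ and $x_1,\dots,x_{h'-1}\ge0$.*

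*Proof.* Write $\delta(s,v)$ for the length of the path from a source $s$ to a vertex $v$ above it. Sort the sources below $v$ by $\delta(s,v)$. The $j$-th one satisfies $M(\delta(s,v)/2)\ge j$. Hence
$$\sum_{s\text{ below }v}M(\delta(s,v)/2)^{-\beta}\le\sum_{j\le\ell(v)}j^{-\beta}\le\ell(v)^\alpha/\alpha.$$
For $0<x\le D(s)$, let $v(x)$ be the last vertex on the path of $s$ with $\delta(s,v(x))<x$. Put $P_s(x)=1$ if $v(x)=s$, and $P_s(x)=M(\delta(s,v(x))/2)^{-\beta}$ otherwise. Then $P_s$ is non-increasing, and the layout costs at least $\alpha\sum_s\int_0^{D(s)}P_s$.

Let $D(s)\ge x_0$. For $j=1,2,\dots$, stop with $h'=j$ if $v(x_{j-1})=s$. Otherwise set $x_j=\delta(s,v(x_{j-1}))/2$, and stop with $h'=j+1$ if $x_j=0$. Each step moves to a vertex of larger layer, so $h'\le h$. The intervals $(x_{j-1}/2,x_{j-1}]$ are disjoint. Thus $\int P_s$ is at least half of (5). ∎

Suppose now that $M(x)=O(1+nx^{\theta/\beta})$ for some $\theta>0$. Let $j$ be the first index in $\{1,\dots,h'-1\}$ with $x_j^\theta\le n^{-\beta}$, or $j=h'$ if there is none. Put $\varphi_i=x_{i-1}x_i^{-\theta}$ for $i<j$, and $\varphi_j=x_{j-1}n^\beta$. Then
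$$(5)=\Omega\big(n^{-\beta}(\varphi_1+\dots+\varphi_j)\big)\qquad\text{and}\qquad\prod_{i=1}^j\varphi_i^{\,\theta^{i-j}}=x_0^{\,\theta^{1-j}}n^\beta.\tag{6}$$

**Lemma 9.** *Let $q<1$. For $n\ge4$ sources with pairwise distances at least $\delta$ and any position of the sink, every layout of height at most $h$ costs $\Omega(\delta n^{1/d}n^{\alpha+\beta/\sigma_h})$. Consequently, $\rho^\circ(n,h)=\Omega(n^{\beta/\sigma_h})$.*

*Proof.* Rescale so that $\delta n^{1/d}$ is a sufficiently large constant. A ball of radius $x$ contains at most $(1+2x/\delta)^d$ sources. Thus Lemma 8 applies with $x_0=1$, and (6) applies with $\theta=q$. The exponents in the product sum to $\sigma_j\le\sigma_h$, so some $\varphi_i$ is at least $n^{\beta/\sigma_h}$.

For the second claim, take $n$ grid points of spacing $\Theta(n^{-1/d})$ in a unit cube containing the sink. By Lemma 6, the optimum is $O(n^\alpha)$. ∎

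**Lemma 10.** *If $q\ge1$, then $\rho^\circ(n,h)=\Omega(n^{\beta/h}/k^{1-1/h})$.*

*Proof.* Rounding $n$ down changes the bound by a constant factor, so let $n=2^{dJ}$ with $J\geq1$. We may assume $h\le\beta\ln n$, as the bound is otherwise $O(1)$. Place the sources at the points $\sum_{j=1}^J2^{-qj}\xi_j$ with $\xi_j\in\{0,1\}^d$, and the sink at $(-J,0,\dots,0)$.

Use the partial sums as Steiner vertices. The edges for the $j$-th summand cost $O(2^{dj}2^{-qj}(n2^{-dj})^\alpha)=O(n^\alpha)$ in total. Including the edge from the origin to the sink, we get $\operatorname{opt}=O(Jn^\alpha)$.

If $q=1$, the sources form a grid. If $q>1$, sources whose digits first differ at index $j$ have distance $\Omega(2^{-qj})$. In both cases, $M(x)=O(1+nx^{1/\beta})$. We apply (6) with $\theta=1$ and $x_0=J$. By the inequality of arithmetic and geometric means,
$$\varphi_1+\dots+\varphi_j\ge j(Jn^\beta)^{1/j}\ge h(Jn^\beta)^{1/h},$$
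where the second step uses $j\le h\le\ln(Jn^\beta)$. The ratio is therefore $\Omega(n^{\beta/h}J^{1/h}h/J)$. Since $J/h=\Theta(k)$, the claim follows. ∎

For $q>1$ and small $h$, a stronger instance concentrates its cost on only $h$ scales.

**Lemma 11.** *If $q>1$, then $\rho^\circ(n,h)=\Omega(n^{\beta/h}/h)$.*

*Proof.* Let $b=\lfloor n^{1/(dh)}\rfloor$ and $K=b^q=\Theta(n^{\beta/h})$. We may assume $K\ge4b$, since otherwise $K$ is bounded. Place $b^d$ sources at each point $\sum_{j=1}^{h-1}K^{-j}\xi_j$ with $\xi_j\in\{0,\dots,b-1\}^d$, and the sink at $(-1,0,\dots,0)$. There are $N=b^{dh}\leq n$ sources, and $N^\beta=K^h$.

A quadtree connects a cubic grid of $b^d$ unit loads with unit spacing to its corner at cost $O(b^d\sum_{i\geq0}2^{(1-q)i})=O(b^d)$. We use such a tree between each partial sum and its $b^d$ extensions. The trees for the $j$-th summand cost $O(b^{dj}K^{-j}(Nb^{-dj})^\alpha)=O(N^\alpha)$. Hence $\operatorname{opt}=O(hN^\alpha)$.

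Points whose digits first differ at index $j$ have distance at least $\frac34K^{-j}$. So for $1\le j<h$ and $x<K^{-j}/8$, we have $M(x)\le Nb^{-dj}$, that is, $M(x)^{-\beta}\ge K^jN^{-\beta}$. Consider (5) with $x_0=1$. If $j$ is the first index with $x_j<K^{-j}/8$, then the $j$-th summand is at least $KN^{-\beta}/8$. If there is no such index, the last term is at least $K^{1-h}/8=KN^{-\beta}/8$. Lemma 8 gives $\operatorname{opt}_h=\Omega(KN^\alpha)$. ∎

Corollary 5 and Lemmas 7, 9, 10 and 11 together give our main result.

**Theorem 12.** *Fix $d\geq1$ and $\alpha\in(0,1)$. For all $n\ge2$ and $h\ge1$, both $\rho(n,h)$ and $\rho^\circ(n,h)$ are*
$$\begin{cases}\Theta\big(n^{\beta/h}/\min(h,k)\big)&\text{if }\alpha<1-1/d,\\[2pt] \Theta\big(n^{\beta/h}/k^{1-1/h}\big)&\text{if }\alpha=1-1/d,\\[2pt] \Theta\big(n^{\beta/\sigma_h}\big)&\text{if }\alpha>1-1/d.\end{cases}$$
*In the first two cases, the price is bounded exactly when $h=\Omega(\log n)$. In the third case, it is bounded exactly when $h\ge\log_\kappa\log n-O(1)$.*

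## 5 Nearly Optimal Layouts

The constructions above lose a constant factor. To reach ratio $1+\varepsilon$, we have to keep most of an optimal layout.

### 5.1 Logarithmic Height

A *weighted source* is a leaf that counts towards all loads with its weight. The next proof uses the bisection rule of Gilbert and Moore [8].

**Lemma 13.** *Let $\varepsilon\in(0,1]$, and let $L$ be a valid layout with one sink and $n$ sources. There is a valid layout of cost at most $(1+\varepsilon)\operatorname{cost}(L)$ and height $O(\varepsilon^{-1/\alpha}\log(2n))$. Without capacities, the same holds for sources of weight at least $\mu$ and total weight $n$, with height $O(\varepsilon^{-1/\alpha}\log(2n/\mu))$.*

*Proof.* Let $S_e$ be the set of sources below an edge $e$, and let $|B|$ be the weight of a set $B$. In the unweighted case, put $\mu=1$. A *hierarchy* is a rooted tree of non-empty source sets in which the root contains all sources, children partition their parent, and leaves are singletons. We turn it into a layout by placing the root at the sink and every other set at its lowest common ancestor in $L$. By the triangle inequality, this costs at most
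$$\sum_{e\in L}\operatorname{len}(e)\sum_B|B|^\alpha,\tag{7}$$
where $B$ ranges over the topmost non-root nodes contained in $S_e$.

*Construction.* Let $\delta\in(0,1]$. Define chains as in Lemma 1, but with classes $\lfloor\log_{1+\delta}\ell(e)\rfloor$. The children of the root are the sets $S_e$ of the edges entering the sink.

For a chain with top edge $e$ and bottom edge $e'$, split $S_e$ into $S_{e'}$ and $X=S_e\setminus S_{e'}$, omitting empty sets. Note that $|X|\le\delta\ell(e')$. Split $S_{e'}$ into the sets $S_f$ of the edges directly below $e'$, if there are any.

The set $X$ is the union of the sets $S_f$ of the edges that join the chain from the side. Represent these sets, from bottom to top, by consecutive intervals of lengths $\ell(f)$ in $[0,|X|)$. Bisect this range recursively, assigning each set by its midpoint, until the sets are separated. Every edge $f$ mentioned is the top edge of a chain of lower class, where the construction continues.

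*Height.* After $i$ bisections, a node containing at least two of the sets has weight at most $2|X|2^{-i}$. So every node after $i$ bisections has weight at most $4|X|2^{-i}$. Passing from $S_e$ to $S_f$ thus takes at most $3+\log(\ell(e)/\ell(f))$ levels and lowers the class. The height is $O(\delta^{-1}\log(2n/\mu))$.

*Cost.* For an edge $e''$ of the chain, $S_{e''}$ consists of $S_{e'}$ and a prefix of the side sets. This prefix is a disjoint union of bisection nodes, at most one for each $i$. By subadditivity, the inner sum of (7) for $e''$ is at most
$$\ell(e')^\alpha+\sum_{i\ge0}(4|X|2^{-i})^\alpha\le(1+O(\delta^\alpha))\,\ell(e'')^\alpha.$$
We choose a sufficiently small $\delta=\Theta(\varepsilon^{1/\alpha})$.

*Validity.* Repeat leaves in $L$ and in the hierarchy so that every source is represented on every level up to the height of the hierarchy. Form a new hierarchy of the same height. Its level $i$ consists of the non-empty intersections of an old node of level $i$ with the source set of a vertex in layer $i$ of $L$. This hierarchy respects the capacities.

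Let $e$ be an edge in layer $j$, and let $B\subseteq S_e$ be an old node of level $i\geq1$. If $i\le j$, then $B$ is also a new node. If $i>j$, then $B$ lies in the new node $B'\cap S_e$, where $B'$ is its ancestor of level $j$. Thus the partition of $S_e$ in (7) only becomes coarser, and (7) does not increase. ∎

**Theorem 14.** *For $n\geq2$ and $\varepsilon\in(0,1]$, we have $H(n,\varepsilon)=O(\varepsilon^{-1/\alpha}\log n)$. If $\alpha\le1-1/d$, then $H(n,\varepsilon)\geq H^\circ(n,\varepsilon)=\Omega(\log n)$.*

*Proof.* For the upper bound, apply Lemma 13 to each tree of an optimal layout. For the lower bound, Lemma 10 gives $\rho^\circ(n,h)=\Omega(2^{\beta k}/k)$. This exceeds $2$ unless $k=O(1)$. ∎

### 5.2 Free Instances with $\alpha>1-1/d$

For $q<1$, gathering the sources within small cells is almost free. It remains to connect the cells with a height independent of $n$. We first separate distant scales by the shifting technique [10].

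**Lemma 15.** *If $q<1$, $n\geq2$ and $\varepsilon\in(0,1]$, then $H^\circ(n,\varepsilon)\le\log_\kappa\log n+O(\varepsilon^{-1-1/\alpha})$.*

*Proof.* It suffices to reach ratio $1+O(\varepsilon)$. Let $L$ be an optimal layout and $J=\lceil1/\varepsilon\rceil$. Sources of depth zero are connected directly. For an offset $a$, divide the other sources into groups $G=\{s:R\le D(s)<2^JR\}$, where $\log R\equiv a\pmod J$. Let $L_G$ be the layout formed by the paths of the sources in $G$.

Let $f(x)$ be the sum of $\ell(e)^\alpha$ over the edges of $L$ that pass through depth $x$, so that $\operatorname{cost}(L)=\int f$. Define $f_G$ likewise for $L_G$. We ignore the finitely many depths of vertices. Then $f_G\le f$, and $f_G$ vanishes beyond $2^JR$. By subadditivity, $f_G$ is non-decreasing on $(0,R)$. Hence $\int_0^Rf_G\le2\int_{R/2}^Rf$. For the best offset, we obtain
$$\sum_G\operatorname{cost}(L_G)\le(1+2/J)\operatorname{cost}(L).$$

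Consider one group with $m$ sources, rescaled to $R=1$. Then $\operatorname{cost}(L_G)\ge m^\alpha$, and all its sources lie within distance $2^J$ of the sink. A grid of side $\eta\leq1$ has $N=O((2^J/\eta)^d)$ non-empty cells. Using Lemma 6, we gather the sources of each cell at its center with height $h_n$. By (2), this costs
$$\Gamma=O(\eta N^\beta m^\alpha)=O(2^{qJ}\eta^{1-q}m^\alpha).$$
We choose $\eta=2^{-\Theta(J)}$ such that $\Gamma\le\varepsilon m^\alpha$.

Let $\mu=m(\varepsilon2^{-J}/N)^{1/\alpha}$, so that $m/\mu=2^{O(J)}$. Centers with load below $\mu$ are connected directly to the sink. This costs $O(N2^J\mu^\alpha)=O(\varepsilon m^\alpha)$.

We regard the remaining centers as weighted sources and claim that they have a layout of cost at most $\operatorname{cost}(L_G)+\Gamma$. Take the union of $L_G$ and the reversed gathering trees. Give each arc the weight $\alpha\operatorname{len}(e)\ell(e)^{-\beta}$, with the load from its own layout. Routing one unit from each center through each of its sources to the sink has total weight at most $\alpha(\operatorname{cost}(L_G)+\Gamma)$. Routing along a shortest-path tree has no larger weight. By (1), the cost of that tree exceeds its routing weight by at most $\beta(\operatorname{cost}(L_G)+\Gamma)$, which proves the claim.

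Lemma 13 reduces the height of this tree to $O(\varepsilon^{-1/\alpha}J)$ at a factor $1+\varepsilon$. Attaching the gathering trees adds $h_n$ layers. The total cost for the group is at most $(1+O(\varepsilon))\operatorname{cost}(L_G)$. ∎

For the lower bound, we use a long thin instance. Every nearly optimal layout contains a trunk with many vertices, and about $\log_\kappa\log n$ further layers are needed at its far end.

**Lemma 16.** *Let $q<1$. For sufficiently small $\varepsilon>0$ and $n\ge n_0(\varepsilon)$, we have $H^\circ(n,\varepsilon)\ge\log_\kappa\log n+\Omega(\varepsilon^{-1-1/\alpha})$.*

*Proof.* Let $J=c/\varepsilon$ for a small constant $c>0$ chosen below. We take $\varepsilon$ small enough that $J\geq10$. Put $Y=\exp(J+1)$ and $b=\lceil n^{1/d}\rceil$, and let $\eta\in(0,\alpha]$.

*The instance.* The sink is at the origin. For each integer $j$ with $nY^{-1/\alpha}\le j\le n$, there is a source with first coordinate $(n/j)^\alpha$. Its other coordinates are $\eta/b$ times the $d-1$ base-$b$ digits of $j\bmod b^{d-1}$. Sources with equal digits differ by at least $\alpha b^{d-1}/n\ge\alpha/b$ in the first coordinate. So all pairwise distances are at least $\eta/b$.

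Let $\mu(y)$ count the sources with first coordinate greater than $y$. Then $\mu(y)\le n\min(1,y^{-1/\alpha})$. For $1\le y\le\exp(J)$ and large $n$,
$$\big|\mu(y)-n(y^{-1/\alpha}-Y^{-1/\alpha})\big|\le1\qquad\text{and}\qquad\mu(y)\ge ny^{-1/\alpha}/2.\tag{8}$$
Let $\Phi=\int_0^Y\mu(y)^\alpha\,dy\le(J+2)n^\alpha$.

To bound the optimum, gather the sources with first coordinate in $[i\eta,(i+1)\eta)$ at $(i\eta,0,\dots,0)$, and connect these points along the axis. By Lemma 6 and (2), this costs at most $\Phi+O(\eta^\alpha Y^\beta n^\alpha)$. We choose $\eta=2^{-\Theta(J)}$ such that this is at most $\Phi+cn^\alpha$. Now let $L$ be a $(1+\varepsilon)$-optimal layout of height $h$. Then
$$\operatorname{cost}(L)\le\Phi+5cn^\alpha.\tag{9}$$

*Most hyperplanes have a dominant edge.* We ignore the finitely many first coordinates of vertices. For $0<y<Y$, the edges crossing the hyperplane with first coordinate $y$ have total load at least $\mu(y)$. Let $f(y)$ be the sum of their values $\ell(e)^\alpha$. Then $f\geq\mu^\alpha$ and $\operatorname{cost}(L)\ge\int f$.

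For $1\le y\le\exp(J)$, let $e(y)$ be a crossing edge of maximum load. Let $\nu(y)$ be the total load of the other crossing edges, and put $\tau=\min(\nu/\mu,1)$. We claim that
$$f\ge\mu^\alpha\big(1+(1-2^{-\beta})\tau^\alpha\big).$$
If $\tau\le\frac12$, then $f\ge\mu^\alpha(1-\tau+\tau^\alpha)$, and the claim follows from $\tau\le2^{-\beta}\tau^\alpha$. If $\tau>\frac12$, then either both $\ell(e(y))$ and $\nu$ are at least $\mu/2$, or all crossing loads are below $\mu/2$. Both cases give $f\ge2^\beta\mu^\alpha$, which suffices.

Substitute $y=\exp(u)$. By (8) and (9), $\int_0^J\tau^\alpha\,du=O(c)$, with a hidden constant independent of $c$. We fix $c$ so that this integral is at most $\alpha/100$. Call $u$ *good* if $\tau\le1/10$, and *very good* if $\tau\le\delta=J^{-1/\alpha}$. Very good values are good. The values that are not good have measure at most $\alpha/10$, and the very good values have measure at least $J/2$.

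*The dominant edges lie on one path.* Let $u<u'\le u+\alpha/5$ be good, and let $y,y'$ be the corresponding coordinates. By (8), $\mu(y')>\mu(y)/2$ for large $n$. Hence $\ell(e(y'))\ge0.9\mu(y')>\nu(y)$. The path to the sink that starts with $e(y')$ crosses the hyperplane at $y$, and all its loads exceed $\nu(y)$. It therefore contains $e(y)$.

Any two good values are joined by an increasing sequence of good values with gaps at most $\alpha/5$. So the edges $e(y)$ of all good values lie on one path.

*This path has many edges.* Let $u<u'$ be very good with $e(y)=e(y')$. The path of a source between the two hyperplanes must leave the slab between them. The first edge on which it does so has an endpoint inside the slab, so it is not $e(y)$. Thus
$$\mu(y)-\mu(y')\le\nu(y)+\nu(y')\le2\delta ny^{-1/\alpha}.$$
For large $n$, (8) gives $1-\exp(-(u'-u)/\alpha)\le3\delta$, so $u'-u=O(\delta)$. The path therefore contains $\Omega(J/\delta)$ distinct edges $e(y)$ of very good values. The lowest of them starts at a vertex $v$ of layer $i=\Omega(J^{1+1/\alpha})$ and load at least $2^{-O(J)}n$.

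*The subtree at its end is high.* The subtree of $v$ has height at most $h-i$. By Lemma 9, it costs at least $2^{-O(J)}n^{\alpha+\beta/\sigma_{h-i}}$. By (9), it costs $O(Jn^\alpha)$. Hence $\sigma_{h-i}=\Omega(\log n/J)$. Since $\sigma_{h-i}=O(\kappa^{h-i})$, we conclude
$$h\ge\log_\kappa\log n-O(\log J)+\Omega(J^{1+1/\alpha}).$$
For small $\varepsilon$, the last term dominates $O(\log J)$. ∎

Lemmas 15 and 16 give matching bounds.

**Theorem 17.** *Fix $d\geq1$ and $\alpha\in(1-1/d,1)$. For every sufficiently small $\varepsilon>0$ and all $n\ge n_0(\varepsilon)$,*
$$H^\circ(n,\varepsilon)=\log_\kappa\log n+\Theta(\varepsilon^{-1-1/\alpha}).$$

## 6 Conclusion

We determined the price of layers up to constant factors for every fixed dimension and every fixed $\alpha\in(0,1)$. In the plane, the number of layers needed for a constant ratio drops from logarithmic to doubly logarithmic as $\alpha$ passes $\frac12$. Capacities and multiple sinks change the worst-case price only by a constant factor.

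Two questions about ratio $1+\varepsilon$ remain open. For $\alpha\le1-1/d$, Theorem 14 is tight in $n$, but we do not know the right dependence on $\varepsilon$. For $\alpha>1-1/d$, we do not know whether the upper bound of Theorem 17 extends to capacities that vary between layers. Theorem 4 does not settle this, because it loses a constant factor.
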